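# Choosing Homomorphism Counts for Graph Neural Networks: The Basis Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can express a graph motif parameter once it receives the homomorphism counts of the parameter's basis. This presupposes that the basis is known, whereas a learner sees only values of the target. We show that the basis can be recovered efficiently from such values. Given exact queries to an arbitrary motif parameter on weighted graphs, a randomized algorithm lists its basis graphs and their coefficients. If the patterns have at most $k$ vertices, the $r$-th one is found in time polynomial in $k$ and $r$, among $2^{\Theta(k^2)}$ candidates. For each fixed level of the Weisfeiler–Leman hierarchy, we also find the unique minimal set of connected patterns whose graph-level counts must be injected. This takes time polynomial in $k$ and the size of that set, even when the full basis is exponentially large. With queries on unweighted graphs, the bounds stay polynomial for bases of bounded degeneracy, and every basis of $s$ graphs is learned in time $\mathrm{poly}(s)\,k^{O(\log k)}$.

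## 1 Introduction

Message passing graph neural networks (GNNs) distinguish no more graphs than the 1-dimensional Weisfeiler–Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019). A common remedy is to precompute pattern counts and pass them to the network (Barceló et al., 2021; Bouritsas et al., 2023). Jin et al. (2024) gave a principled rule for choosing the patterns. Many targets are *graph motif parameters*, that is, finite linear combinations of homomorphism counts. The graphs in the combination form the *basis* of the target, and their counts are the ones to inject.

**The Basis Is Usually Unknown.** Applying this rule requires a formula for the target. Where none is available, Jin et al. fall back on all connected graphs with at most five vertices, and they leave the choice of basis to future work. This fallback does not scale, because there are $2^{\Theta(k^2)}$ graphs on $k$ vertices. We ask whether the target itself can reveal its patterns, at a cost that depends only on how many are needed. Even inspecting a single candidate is hard.

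**Example 1.1.** Let $S_j$ be the star with $j$ leaves, let $(a_{ij})$ be an $m\times m$ matrix with entries in $\{0,1\}$, and put
$$\Gamma=\prod_{i=1}^m\sum_{j=1}^m a_{ij}\,\mathsf{Hom}(S_j,\cdot).$$
This motif parameter is easy to evaluate, and its patterns have $O(m^2)$ vertices. The coefficient of the disjoint union $S_1+\dots+S_m$ is the permanent of $(a_{ij})$. Computing a prescribed coefficient is therefore #P-hard (Valiant, 1979). △

**Most of the Basis May Be Irrelevant.** A GNN already captures some homomorphism counts, and a good selection procedure should spend no time on them.

**Example 1.2.** Let $p_j(v)$ be the number of walks of length $j$ starting at $v$, and put
$$\Gamma(G)=\mathsf{Hom}(C_6,G)+\sum_{v\in V(G)}\prod_{j=1}^m\bigl(1+p_j(v)\bigr).$$
The basis consists of the 6-cycle and $2^{\Omega(m)}$ trees. Only the 6-cycle has to be added to 1-WL. Our algorithm finds it, and determines that nothing else is needed, in time polynomial in $m$. △

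**Contributions.** Let $k$ bound the number of vertices of the basis graphs.

- We list the basis of any motif parameter from weighted queries, finding the $r$-th graph and its coefficient in time polynomial in $k$ and $r$. The same oracle then evaluates the corresponding features with polynomial overhead (Section 4.1).
- We identify the unique minimal set of connected patterns that a given level of the WL hierarchy needs, and compute it in time polynomial in $k$ and its own size (Section 4.2).
- With unweighted queries, we obtain polynomial time for bounded degeneracy. In general, we obtain time polynomial in the basis size and quasi-polynomial in $k$ (Section 4.3).
- We extend the listing algorithm to node-level targets and to graphs with node labels (Section 4.4).

## 2 Related Work

Patterns for GNNs are typically chosen from domain knowledge or from a known target (Barceló et al., 2021; Bouritsas et al., 2023; Jin et al., 2024; Bao et al., 2025), or sampled independently of the target (Welke et al., 2023). Given the basis, its maximum treewidth determines the WL level needed to express the parameter (Neuen, 2024; Lanzinger & Barceló, 2024).

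The closest earlier result is the *complexity monotonicity* of Curticapean et al. (2017). It extracts the individual terms of a motif parameter by evaluating the parameter on categorical products, a device that we use throughout. It takes the basis as input, and its overhead is not polynomial in the pattern size. Curticapean (2024) gives polynomial-time reductions of this kind for known patterns of bounded degree. Dwivedi et al. (2026) extract a term by a circuit that is built from the known patterns and has size polynomial in the total number of terms. Our algorithm is given no pattern, allows arbitrary degrees, and pays only for the terms it has listed.

Sparse interpolation (Ben-Or & Tiwari, 1988; Klivans & Spielman, 2001) runs in time polynomial in the number of monomials. It does not suffice here, since a single count $\mathsf{Hom}(F,\cdot)$ can have at least $k!$ monomials. Labai & Makowsky (2016) learn functions of the dual form $\mathsf{Hom}(\cdot,H)$ from value and equivalence queries. Chen et al. (2022) and ten Cate et al. (2025) study how many homomorphism counts are needed to classify one hidden structure. Barceló et al. (2026) show that fitting a conjunctive query to given counts is coNEXPTIME-complete even with unary encoding. We know of no earlier algorithm that learns a general motif parameter in time polynomial in the size of its basis representation.

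## 3 Background

**Graphs and Homomorphisms.** Graphs are finite, undirected and simple, and patterns are considered up to isomorphism. We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. A graph is *$d$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $d$.

A *weighted graph* $X$ has rational vertex weights $w(a)$ and symmetric rational edge weights $X(a,b)$. For a graph $F$, define
$$\mathsf{Hom}(F,X)=\sum_{\varphi:V(F)\to V(X)}\ \prod_{v\in V(F)}w(\varphi(v))\prod_{uv\in E(F)}X(\varphi(u),\varphi(v)).$$
We call $X$ *loopless* if all $X(a,a)=0$, and *binary* if all edge weights lie in $\{0,1\}$. An ordinary graph is loopless and binary with unit vertex weights.

We write $X+Y$ for the disjoint union. The product $X\times Y$ has vertex set $V(X)\times V(Y)$, with weights multiplied coordinatewise. For all graphs $F,F'$ and connected $C$,
$$\begin{aligned}\mathsf{Hom}(F,X\times Y)&=\mathsf{Hom}(F,X)\,\mathsf{Hom}(F,Y),\\ \mathsf{Hom}(F+F',X)&=\mathsf{Hom}(F,X)\,\mathsf{Hom}(F',X),\\ \mathsf{Hom}(C,X+Y)&=\mathsf{Hom}(C,X)+\mathsf{Hom}(C,Y).\end{aligned}\tag{1}$$
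The functions $\mathsf{Hom}(F,\cdot)$ are linearly independent on ordinary graphs (Lovász, 2012).

**Graph Motif Parameters and Queries.** A *graph motif parameter* is a finite sum
$$\Gamma=\sum_{F\in\mathsf{Supp}(\Gamma)}\alpha(F)\,\mathsf{Hom}(F,\cdot)\tag{2}$$
with nonzero coefficients. The set $\mathsf{Supp}(\Gamma)$ is its *basis*. Subgraph counts $\mathsf{Sub}(F,\cdot)$ and induced subgraph counts $\mathsf{IndSub}(F,\cdot)$ are examples.

The learner receives numbers $k\ge2$ and $L$ such that every basis graph has at most $k$ vertices and every coefficient is an integer of absolute value at most $2^L$. Rational coefficients are covered by scaling with a known common denominator. For $\mathsf{Sub}$ and $\mathsf{IndSub}$, the factor $k!$ suffices.

A *simple query* returns $\Gamma(G)$ for an ordinary graph $G$. A *weighted query* returns the right-hand side of (2) on a loopless weighted graph. Running times count bit operations, including those for writing down the queries.

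**Expressing a Parameter.** Write $G\equiv_\Psi H$ if the architecture $\Psi$ cannot distinguish $G$ from $H$. Following Jin et al. (2024), we say that $\Psi$ with $\mathsf{Hom}(\mathcal S)$ *expresses* $\Gamma$ if $\Gamma(G)=\Gamma(H)$ whenever $G\equiv_\Psi H$ and $\mathsf{Hom}(S,G)=\mathsf{Hom}(S,H)$ for all $S\in\mathcal S$.

A class $\mathcal F$ is the *homomorphism expressiveness* of $\Psi$ if two conditions hold:

1. $G\equiv_\Psi H$ exactly when $G$ and $H$ have equal homomorphism counts from all graphs in $\mathcal F$.
2. For each $F\notin\mathcal F$, some $\Psi$-equivalent pair has different counts from $F$.

For folklore $\ell$-WL, this class consists of the graphs of treewidth at most $\ell$ (Dvořák, 2010; Neuen, 2024).

## 4 Learning the Homomorphism Basis

We state the results here and give full proofs in the appendices.

### 4.1 It Can Be Listed Efficiently

**Theorem 4.1.** *There is a randomized algorithm using weighted queries that, for every graph motif parameter $\Gamma$, does the following with probability at least $2/3$.*

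*(a) It outputs each pair $(F,\alpha(F))$ with $F\in\mathsf{Supp}(\Gamma)$ exactly once. The $r$-th pair appears within $\mathrm{poly}(k,L,r)$ steps, and the algorithm halts within $\mathrm{poly}(k,L,|\mathsf{Supp}(\Gamma)|)$ steps.*

*(b) After outputting the $r$-th graph $F_r$, it can compute $\mathsf{Hom}(F_r,G)$ for every graph $G$ in time $\mathrm{poly}(k,L,r,|V(G)|)$, using further queries.*

There is no assumption on degrees, treewidth, connectivity or signs. The algorithm never has to count homomorphisms or test isomorphism itself. By (b), any procedure that evaluates $\Gamma$ also evaluates the learned features with polynomial overhead.

The proof has three steps.

*Describing a graph by local search.* A connected graph can be described by a spanning tree of maximum total depth, together with the depths of the ancestors to which each vertex is adjacent. We keep a library of guesses for parts of such descriptions, and score how well the library fits the best-fitting basis graph. Unless the fit is exact, adding a slightly modified guess raises the score. A heavy-path decomposition keeps the score polynomially bounded, so the search ends after polynomially many rounds.

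*Reading the score from the oracle.* The score is a leading exponent of a polynomial that we obtain by evaluating $\Gamma$ on graphs built from the library. Taking products with a random graph prevents cancellation between basis terms.

*Removing a term.* When the search ends, only one basis graph contributes to the leading coefficient. This gives access to its individual count, so we can subtract it and continue. Multiplicativity of homomorphism counts keeps the queries from growing as more terms are removed.

### 4.2 It Yields the Optimal Features

Let $\mathcal F$ be the homomorphism expressiveness of $\Psi$, and define
$$\mathcal C_\Psi(\Gamma)=\{C\notin\mathcal F: C\text{ is a connected component of a graph in }\mathsf{Supp}(\Gamma)\}.$$

**Theorem 4.2.** *Fix an architecture $\Psi$ whose homomorphism expressiveness is minor-closed, such as $\ell$-WL for a fixed $\ell$.*

*(a) For a finite set $\mathcal S$ of connected graphs, $\Psi$ with $\mathsf{Hom}(\mathcal S)$ expresses $\Gamma$ if and only if $\mathcal C_\Psi(\Gamma)\subseteq\mathcal S$.*

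*(b) A randomized algorithm using weighted queries computes $\mathcal C_\Psi(\Gamma)$ in time $\mathrm{poly}(k,L,|\mathcal C_\Psi(\Gamma)|)$ with probability at least $2/3$.*

Sufficiency in (a) is the observation of Jin et al. (2024, Section 4.3). Necessity uses the sum-and-product technique found in that paper and in Kwiecień et al. (2022). The main content is (b), whose running time does not depend on the size of the full basis. In particular, one can test in time $\mathrm{poly}(k,L)$ whether $\ell$-WL needs any additional counts for a black-box target.

### 4.3 It Works with Unweighted Queries

Weighted queries assume that the target can be evaluated beyond ordinary graphs. The next result removes this assumption.

**Theorem 4.3.** *Suppose that only simple queries are allowed.*

*(a) If all basis graphs are $d$-degenerate for a given $d$, then Theorems 4.1 and 4.2(b) hold with an additional factor $k^{O(d)}$ in the running times.*

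*(b) If $|\mathsf{Supp}(\Gamma)|\le s$ for a given $s$, then they hold with an additional factor $\mathrm{poly}(s)\,k^{O(\log k)}$.*

*(c) If the sign of $\alpha(F)$ depends only on $|V(F)|$, then Theorem 4.1 holds with a deterministic algorithm and no additional factor.*

Case (a) includes all planar bases and all bases of bounded treewidth. Case (c) includes all positive combinations. It also includes all subgraph counts, whose signs alternate with the number of vertices (Curticapean et al., 2017). Some additional hypothesis is unavoidable.

**Proposition 4.4.** *With simple queries alone, deciding whether $\Gamma=0$ with success probability $2/3$ requires time $2^{\Omega(k)}$, even when $L=\mathrm{poly}(k)$.*

### 4.4 It Extends to Node-Level Targets and Node Labels

A *node-level* motif parameter has the form $\Gamma(G,v)=\sum_F\alpha(F)\,\mathsf{Hom}(F,G)[\circledast\mapsto v]$. Here each $F$ has an anchor $\circledast$, and only maps sending the anchor to $v$ are counted. In an *$h$-labelled* motif parameter, patterns and inputs carry node labels from $[h]$, such as atom types, and homomorphisms preserve labels.

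**Corollary 4.5.** *Theorem 4.1(a) holds for node-level parameters. It also holds for $h$-labelled parameters, with running times additionally polynomial in $h$.*

## 5 Discussion and Future Work

Selecting homomorphism features does not require a search over all patterns. For motif parameters, the right features are determined by the target and can be extracted from its values at a cost polynomial in their number and size.

The results are theoretical. The algorithms need exact answers on graphs of their own choosing, and the polynomials have large degree. They give no guarantee for a fixed, noisy dataset. The minimality in Theorem 4.2 concerns graph-level injection, and node-level injection may need fewer patterns. For simple queries and unrestricted bases, we reach only quasi-polynomial dependence on $k$. Whether this can be made polynomial is left open.

## A Technical Details

All motif parameters below have basis graphs with at most $k$ vertices. Put $K=k+1$.

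### A.1 Filters and Test Graphs

A *filter* is a formal rational linear combination of weighted graphs, also known as a quantum graph. We extend $\mathsf{Hom}(F,\cdot)$, motif parameters and $\times$ linearly to filters. By (1),
$$\Gamma(\mathcal X\times\mathcal Y)=\sum_F\alpha(F)\,\mathsf{Hom}(F,\mathcal X)\,\mathsf{Hom}(F,\mathcal Y).\tag{3}$$

**Lemma A.1.** *In time $\mathrm{poly}(k,\log(1/\delta))$ one can sample a loopless graph $R$ with integer weights such that $\Pr[\Delta(R)=0]\le\delta$ for every nonzero motif parameter $\Delta$.*

*Proof.* Give the complete graph on $[k]$ indeterminate vertex weights $w_a$ and edge weights $y_{ab}$. Then $\Delta(R)$ is a polynomial of degree at most $k^2$. Take $F\in\mathsf{Supp}(\Delta)$ with vertex set $[j]$. Only isomorphisms onto $F$ contribute to the monomial $\prod_{a\le j}w_a\prod_{ab\in E(F)}y_{ab}$, so its coefficient is nonzero. Choose all weights independently and uniformly from a set of at least $k^2/\delta$ integers, and apply the Schwartz–Zippel lemma. ∎

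We call $R$ a *test graph*. Test graphs are the only source of randomness in our algorithms.

### A.2 Describing a Graph by Local Search

This subsection is purely combinatorial. Let $H$ be a connected graph with at most $K$ vertices. Among its rooted spanning forests, call those that maximize the total depth $\sum_v\mathrm{dep}(v)$ *deepest*. Roots have depth 0. The next lemma is a standard property of depth-first search trees.

**Lemma A.2.** *In a deepest forest, every edge of $H$ joins a vertex to one of its ancestors. In particular, the forest is a tree.*

*Proof.* Suppose that neither end of the edge $uv$ is an ancestor of the other, and that $\mathrm{dep}(u)\ge\mathrm{dep}(v)$. Make $u$ the parent of $v$. The result is a rooted spanning forest in which the subtree of $v$ is strictly deeper and all other depths are unchanged, a contradiction. Hence no edge joins different trees, and $H$ is connected. ∎

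Fix a deepest tree. Each vertex $v$ has at most one neighbour in $H$ at any given smaller depth. Let $\mathrm{Up}(v)$ be the set of smaller depths at which it has one. The tree and the sets $\mathrm{Up}(v)$ determine $H$.

Let $t(v)$ be the number of vertices in the subtree of $v$. A child $c$ of $p$ is *heavy* if $2t(c)>t(p)$, and *light* otherwise. Every vertex has at most one heavy child. The edges to heavy children therefore partition the vertices into *heavy paths* (Sleator & Tarjan, 1983).

**Libraries.** A *kind* is either the symbol $\star$ or a pair $(i,t)$ with $i\ge1$ and $t\in[K]$. A *library* $\mathcal L$ is a list of $m$ *templates*. For each depth $j\in\{0,\dots,K-1\}$, template $i$ specifies

- a set $A_{i,j}\subseteq\{0,\dots,j-1\}$, and
- an integer vector $N_{i,j}$ indexed by kinds and supported on $\{\star\}\cup([m]\times[K])$.

The first template always has $A_{1,j}=\{0,\dots,j-1\}$ and $N_{1,j}=0$.

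A *mutation* is a copy of a template in $\mathcal L$ with one change at one depth. Either one element is deleted from the set, or $\pm1$ is added to the vector at one kind in $\{\star\}\cup([m]\times[K])$. There are $\mathrm{poly}(K,m)$ mutations. We consider only libraries obtained from the first template by repeatedly appending mutations, so $\|N_{i,j}\|_1\le m$.

**Annotations.** An *annotation* of $H$ is a deepest tree together with a map $\iota:V(H)\to[m]$. Writing $A_v=A_{\iota(v),\mathrm{dep}(v)}$ and $N_v=N_{\iota(v),\mathrm{dep}(v)}$, we require:

1. $\iota(c)=\iota(p)$ whenever $c$ is a heavy child of $p$;
2. $\mathrm{Up}(v)\subseteq A_v$ for all $v$.

A heavy child has kind $\star$, and a light child $c$ has kind $(\iota(c),t(c))$. Let $n_v$ be the vector that counts the children of $v$ by kind. The vertex $v$ is *exact* if $A_v=\mathrm{Up}(v)$ and $N_v=n_v$. The annotation is exact if all vertices are.

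**Lemma A.3.** *If $H$ has an exact annotation whose root has index $i$, then $\mathcal L$ and $i$ determine $H$, and $H$ can be computed from them in polynomial time.*

*Proof.* Build the tree from the root downwards. A vertex with index $i'$ at depth $j$ receives $N_{i',j}(\star)$ children with index $i'$. For each kind $(i'',t)$, it also receives $N_{i',j}(i'',t)$ children with index $i''$. Join it to its ancestors at the depths in $A_{i',j}$. By exactness and induction on the depth, this reproduces $H$. ∎

**Scores.** Let $W(t)=\lfloor K^3/t^3\rfloor$, which is positive and nonincreasing on $[K]$. The *score* of an annotation is
$$\sum_{v}W(t(v))\,\bigl(2\langle N_v,n_v\rangle-\|N_v\|^2-|A_v|\bigr).\tag{4}$$
This uses the familiar quadratic scoring rule $2\langle N,n\rangle-\|N\|^2=\|n\|^2-\|n-N\|^2$, which is linear in $n$ and is maximized at $N=n$. The *value* of the annotation is the triple
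$$\Bigl(\sum_v\mathrm{dep}(v),\ \ \text{score},\ \ (K+1)\,\iota(\text{root})+|V(H)|\Bigr).$$
The last entry determines both the root index and $|V(H)|$.

Fix a nonempty family $\mathcal H$ of connected graphs with at most $K$ vertices. Let $\mathrm{opt}(\mathcal L)$ be the lexicographically largest value of an annotation of a member of $\mathcal H$. Annotations that attain it are *optimal*.

The map $\iota\equiv1$ is allowed on every deepest tree and has score at least $-K^5$. Each summand of (4) is at most $K^5$. Thus the first entry of $\mathrm{opt}(\mathcal L)$ does not depend on $\mathcal L$, and the second is an integer in $[-K^5,K^6]$.

**Lemma A.4.** *If some optimal annotation is not exact, then appending a suitable mutation to $\mathcal L$ strictly increases the second entry of $\mathrm{opt}(\mathcal L)$.*

*Proof.* Let $v$ be an inexact vertex of minimum depth in this annotation. Let $Q$ be its heavy path and $c$ the top vertex of $Q$. All vertices of $Q$ have the same index $i$.

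Mutate template $i$ at depth $\mathrm{dep}(v)$ as follows. If $A_v\neq\mathrm{Up}(v)$, delete an element of $A_v\setminus\mathrm{Up}(v)$. Otherwise, move an entry in which $N_v$ and $n_v$ differ one step towards $n_v$. Append the result as template $m+1$, and give all vertices of $Q$ the index $m+1$. Conditions 1 and 2 still hold.

For $u\in Q$, the vector $n_u$ is unchanged, because a heavy child has kind $\star$ regardless of its index. Moreover, $v$ is the only vertex of $Q$ at the mutated depth. So the summand of $v$ in (4) grows by at least $W(t(v))\ge W(t(c))$, and the other summands on $Q$ stay the same. If $c$ is the root, nothing else changes and we are done.

Otherwise, the only other summand that can change belongs to the parent $p$ of $c$. One child of $p$ changes its kind from $(i,t(c))$ to $(m+1,t(c))$. Put $\rho=t(p)/t(c)$. Since $c$ is light, $\rho\ge2$. By the choice of $v$, the vertex $p$ was exact before the change. Hence $N_p(m+1,t(c))=0$ and $N_p(i,t(c))\le\rho$, because $p$ has at most $\rho$ children with subtree size $t(c)$. The summand of $p$ therefore drops by at most $2\rho W(t(p))$. The gain is larger:
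$$W(t(c))>\rho^3W(t(p))-1\ge4\rho W(t(p))-1>2\rho W(t(p)).\qquad∎$$

### A.3 Reading the Score from the Oracle

We construct a loopless binary graph $X_{\mathcal L}$ whose vertex weights are rational multiples of Laurent monomials in $x_1,x_2,x_3$. For $\mu\in\mathbb Z^3$, write $x^\mu=x_1^{\mu_1}x_2^{\mu_2}x_3^{\mu_3}$. For $t\in[K]$, solve a Vandermonde system to obtain rationals $\gamma_t(z)$ with
$$\sum_{z\in[K^2]}\gamma_t(z)\,z^e=\begin{cases}1&e=t-1,\\0&\text{otherwise,}\end{cases}\qquad 0\le e<K^2.\tag{5}$$

**Vertices.** A *state* is a triple $\sigma=(t,i,z)\in[K]\times[m]\times[K^2]$. Level 0 has a vertex $(0,\sigma)$ for each state. For $1\le j<K$, level $j$ has a vertex $(j,\sigma,\sigma',\varepsilon)$ for every sign $\varepsilon\in\{\pm1\}$ and all states $\sigma=(t,i,z)$ and $\sigma'=(t',i',z')$ such that $2t>t'$ implies $i=i'$. We call $\sigma$ the *own state* of the vertex. The state $\sigma'$ is a guess for the state of its parent.

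**Edges.** There are no edges within a level. Let $b=(j,\sigma,\sigma',\varepsilon)$ with $\sigma=(t,i,z)$, and let $a$ have level $j_a<j$. Then $a$ and $b$ are adjacent exactly when both of the following hold:

- $j_a\in A_{i,j}$;
- if $j_a=j-1$, then $\varepsilon=+1$ and $\sigma'$ is the own state of $a$.

**Weights.** Put
$$\omega(j,\sigma)=\gamma_t(z)\,x_1^{\,j}\,x_2^{-W(t)(\|N_{i,j}\|^2+|A_{i,j}|)}.$$
Let $\kappa=\star$ if $2t>t'$, and $\kappa=(i,t)$ otherwise. The vertex weights are
$$w(0,\sigma)=\omega(0,\sigma)\,x_3^{(K+1)i+t},\qquad w(j,\sigma,\sigma',\varepsilon)=\varepsilon\,\omega(j,\sigma)\,(z')^{t}\,x_2^{2W(t')N_{i',j-1}(\kappa)}.$$

**Lemma A.5.** *Let $H$ be connected with at most $K$ vertices. Then $\mathsf{Hom}(H,X_{\mathcal L})$ is the sum of $x^{\mathrm{value}}$ over all annotations of $H$, plus terms of smaller degree in $x_1$.*

*Proof.* A homomorphism assigns a level to each vertex of $H$. Suppose some vertex of positive level has no neighbour exactly one level lower. Flip the sign $\varepsilon$ of the first such vertex in a fixed order of $V(H)$. This preserves all edges and levels and negates the weight. Such homomorphisms therefore cancel in pairs.

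In any remaining homomorphism, each vertex of positive level can choose a parent one level lower. The levels are thus the depths of a rooted spanning forest, and the degree in $x_1$ is its total depth. This degree is largest when the forest is a deepest tree. By Lemma A.2, a deepest tree is determined by its depths.

Fix a deepest tree and consider the homomorphisms whose levels are its depths. At each non-root vertex, the edge to the parent forces $\varepsilon=+1$ and forces $\sigma'$ to be the parent's own state. These homomorphisms therefore correspond to the assignments of own states $(\tau(v),\iota(v),z(v))$ such that $\mathrm{Up}(v)\subseteq A_{\iota(v),\mathrm{dep}(v)}$ for all $v$, and $\iota(c)=\iota(p)$ for each child $c$ of $p$ with $2\tau(c)>\tau(p)$.

The part of the weight that depends on $z(v)$ is $\gamma_{\tau(v)}(z(v))\,z(v)^e$, where $e$ is the sum of $\tau(c)$ over the children of $v$. Since $e\le(K-1)K$, equation (5) applies. Summing over $z(v)$ gives 1 if $\tau(v)=1+e$, and 0 otherwise. So only assignments with $\tau=t$ survive, and their maps $\iota$ are exactly the annotations on this tree.

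In the remaining weight, the children of $v$ together contribute $2W(t(v))\langle N_v,n_v\rangle$ to the exponent of $x_2$. The factors $\omega$ supply the rest of (4), and the root supplies the exponent of $x_3$. The weight is therefore $x^{\mathrm{value}}$. ∎

To handle disconnected patterns, let $F^+$ be $F$ with one new vertex adjacent to all others. Deleting any vertex of $F^+$ that is adjacent to all others recovers $F$ up to isomorphism. Conditioning on the image $a$ of the new vertex gives
$$\mathsf{Hom}(F^+,X_{\mathcal L})=\sum_a w(a)\,\mathsf{Hom}(F,X_{\mathcal L,a}),$$
where $X_{\mathcal L,a}$ is $X_{\mathcal L}$ with weight zero on all vertices not adjacent to $a$.

All exponents in this Laurent polynomial lie in $[-B,B]$ for some $B=\mathrm{poly}(k,m)$ that is independent of $F$. Each coefficient is therefore a fixed linear combination of the values on the grid $[2B+1]^3$. So for each $\mu\in\{-B,\dots,B\}^3$ we can compute, in time $\mathrm{poly}(k,m)$, a filter $\mathcal X_{\mathcal L,\mu}$ of loopless binary graphs such that
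$$\mathsf{Hom}(F,\mathcal X_{\mathcal L,\mu})=[x^\mu]\,\mathsf{Hom}(F^+,X_{\mathcal L})\qquad\text{whenever }|V(F)|\le k.\tag{6}$$

**Lemma A.6 (Isolation).** *Given weighted queries to a motif parameter $\Delta$ with coefficient bound $2^L$, one can do the following in time $\mathrm{poly}(k,L,\log(1/\delta))$, with failure probability at most $\delta$. If $\Delta=0$, report this. Otherwise, return a graph $F\in\mathsf{Supp}(\Delta)$ and a filter $\mathcal X$ with*
$$\mathsf{Hom}(F,\mathcal X)>0,\qquad \mathsf{Hom}(F',\mathcal X)=0\quad\text{for all }F'\in\mathsf{Supp}(\Delta)\setminus\{F\}.$$
*The filter has encoding length $\mathrm{poly}(k)$ and consists of loopless binary graphs.*

*Proof.* Suppose first that $\Delta\ne0$, and let $\mathcal H=\{F^+:F\in\mathsf{Supp}(\Delta)\}$. To compute $\mathrm{opt}(\mathcal L)$, draw a fresh test graph $R$, evaluate $\Delta(\mathcal X_{\mathcal L,\mu}\times R)$ for all $\mu$, and take the lexicographically largest $\mu$ that gives a nonzero answer.

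By (3), (6) and Lemma A.5, the answer is zero for $\mu>\mathrm{opt}(\mathcal L)$. For $\mu=\mathrm{opt}(\mathcal L)$, it is
$$\sum_{F\in\mathsf{Supp}(\Delta)}\beta(F)\,o(F)\,\mathsf{Hom}(F,R),\tag{7}$$
where $\beta(F)$ is the coefficient of $F$ in $\Delta$, and $o(F)$ is the number of optimal annotations of $F^+$. Some $o(F)$ is positive, so Lemma A.1 applies to (7).

Start with the one-template library. Try all mutations, and append one that raises the second entry of $\mathrm{opt}(\mathcal L)$. Repeat until none does. There are at most $2K^6$ successful rounds, so both $m$ and the number of computations of $\mathrm{opt}$ are $\mathrm{poly}(k)$. Divide the error budget $\delta$ among these computations.

At the end, all optimal annotations are exact by Lemma A.4. They share a root index, which can be read from $\mathrm{opt}(\mathcal L)$. By Lemma A.3, they all belong to a single graph $F^+$, which we can compute. Return $F$ and $\mathcal X_{\mathcal L,\mathrm{opt}(\mathcal L)}$.

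If $\Delta=0$, all answers in the first computation are zero, and we report $\Delta=0$ in that event. ∎

### A.4 Theorem 4.1

*Proof of Theorem 4.1.* Before stage $r$, we have distinct basis graphs $F_1,\dots,F_{r-1}$, their coefficients, and a procedure that evaluates their counts on any weighted graph. We can therefore answer queries to
$$\Gamma_r=\Gamma-\sum_{i<r}\alpha(F_i)\,\mathsf{Hom}(F_i,\cdot).$$
Apply Lemma A.6 to $\Gamma_r$ with $\delta=1/(10r^2)$, and halt if it reports zero. Otherwise it returns $F_r$ and $\mathcal X_r$. Put $c_r=\mathsf{Hom}(F_r,\mathcal X_r)>0$. By (3),
$$\Gamma_r(\mathcal X_r)=\alpha(F_r)\,c_r,\qquad\Gamma_r(\mathcal X_r\times\mathcal X_r)=\alpha(F_r)\,c_r^2.$$
These two values give $c_r$ and $\alpha(F_r)$. Using the existing procedure, also compute and store $\mathsf{Hom}(F_i,\mathcal X_r)$ for all $i<r$.

For every weighted graph $G$, equation (3) now yields
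$$\alpha(F_r)\,c_r\,\mathsf{Hom}(F_r,G)=\Gamma(\mathcal X_r\times G)-\sum_{i<r}\alpha(F_i)\,\mathsf{Hom}(F_i,\mathcal X_r)\,\mathsf{Hom}(F_i,G).\tag{8}$$
The new evaluation procedure queries $\Gamma$ on the graphs of $\mathcal X_1\times G,\dots,\mathcal X_r\times G$ and solves the triangular system (8). These queries are loopless and go directly to $\Gamma$, so their sizes do not compound over the stages. Each stored number is a coefficient of $\Gamma$ or a homomorphism count into a filter of length $\mathrm{poly}(k)$, and thus has $\mathrm{poly}(k,L)$ bits.

This proves (b), and shows that stage $r$ takes time $\mathrm{poly}(k,L,r)$. The total failure probability is at most $\sum_r1/(10r^2)<1/6$. ∎

### A.5 Theorem 4.2

*Proof of Theorem 4.2(a).* Let $\mathcal D$ consist of $\mathcal S$ and all components of basis graphs, and put $\mathbf v(G)=(\mathsf{Hom}(D,G))_{D\in\mathcal D}$. By (1), $\Gamma=P(\mathbf v)$ for a polynomial $P$. Distinct basis graphs give distinct monomials, so $P$ involves exactly the variables of the components. If $\mathcal C_\Psi(\Gamma)\subseteq\mathcal S$, each component lies in $\mathcal F$ or in $\mathcal S$, and so $\Gamma$ is expressed.

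Conversely, let $C\in\mathcal C_\Psi(\Gamma)\setminus\mathcal S$. Choose $G\equiv_\Psi H$ with $\mathsf{Hom}(C,G)\ne\mathsf{Hom}(C,H)$. The vectors $\mathbf v(\cdot)$ span $\mathbb Q^{\mathcal D}$ by linear independence, and they add under disjoint union. Hence there are graphs $X,Y$ such that $\mathbf v(X)-\mathbf v(Y)$ is nonzero exactly in coordinate $C$. Put
$$G'=G\times X+H\times Y,\qquad H'=H\times X+G\times Y.$$
For every connected graph $D$,
$$\mathsf{Hom}(D,G')-\mathsf{Hom}(D,H')=\bigl(\mathsf{Hom}(D,G)-\mathsf{Hom}(D,H)\bigr)\bigl(\mathsf{Hom}(D,X)-\mathsf{Hom}(D,Y)\bigr).$$
This vanishes for $D\in\mathcal F$ and for $D\in\mathcal D\setminus\{C\}$, and it is nonzero for $D=C$. Since $\mathcal F$ is closed under taking components, for every graph $Z$ the graphs $G'+Z$ and $H'+Z$ are $\Psi$-equivalent and agree on $\mathsf{Hom}(\mathcal S)$.

The polynomial $P(\mathbf y+\mathbf v(G'))-P(\mathbf y+\mathbf v(H'))$ is nonzero, because a polynomial cannot be periodic in a variable that it involves. The vectors $\mathbf v(Z)$ include all nonnegative integer combinations of some basis of $\mathbb Q^{\mathcal D}$, so this polynomial is nonzero at one of them. For that $Z$, we have $\Gamma(G'+Z)\ne\Gamma(H'+Z)$. ∎

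*Proof of Theorem 4.2(b).* We simulate an oracle whose basis is exactly $\mathcal C_\Psi(\Gamma)$.

*Passing to components.* Draw one test graph $R$ with $\delta=2^{-k^2}/6$. Write $\lambda G$ for the disjoint union of $\lambda$ copies of $G$. By (1), $\Gamma(R+\lambda G)$ is a polynomial in $\lambda$ of degree at most $k$. Its linear coefficient, which costs $k+1$ queries, is
$$\Gamma'(G)=\sum_C\Delta_C(R)\,\mathsf{Hom}(C,G),\qquad\Delta_C=\sum_F m_C(F)\,\alpha(F)\,\mathsf{Hom}(F-C,\cdot).$$
Here $C$ ranges over the components of basis graphs. The second sum ranges over the basis graphs $F$ that have $m_C(F)\ge1$ components isomorphic to $C$, and $F-C$ is $F$ with one such component removed.

The graphs $F-C$ are pairwise non-isomorphic, so $\Delta_C\ne0$. There are at most $2^{k^2}$ choices of $C$. With probability at least $5/6$, all $\Delta_C(R)$ are therefore nonzero, and the basis of $\Gamma'$ is the set of all components.

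*Discarding $\mathcal F$.* Every minor-closed class is defined by finitely many excluded minors (Robertson & Seymour, 2004). Let $M$ be an excluded minor of $\mathcal F$, with vertex set $[h]$. A *model* of $M$ in $C$ is a map $f:V(C)\to\{0,\dots,h\}$ with two properties. Each $f^{-1}(i)$ with $i\ge1$ induces a nonempty connected graph, and for each $ij\in E(M)$ some edge joins $f^{-1}(i)$ to $f^{-1}(j)$.

For $q\in[k+1]^h$ and $E\subseteq E(M)$, define a binary graph $Y_{q,E}$ with unit vertex weights. It has one vertex of class 0 and $q_i$ pairwise non-adjacent vertices of class $i$. Every vertex has a loop. Vertices of different classes are adjacent unless the two classes form a pair in $E$. Then
$$\mathsf{Hom}(C,Y_{q,E})=\sum_f\prod_{i=1}^h q_i^{\,\mathrm{cc}(C[f^{-1}(i)])}.$$
Here $\mathrm{cc}$ counts components, and $f$ ranges over the maps with no edge between $f^{-1}(i)$ and $f^{-1}(j)$ for $ij\in E$.

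Extract the coefficient of $q_1\cdots q_h$ by interpolation, and sum over $E$ with sign $(-1)^{|E|}$. By inclusion–exclusion, the result is the number of models of $M$ in $C$. Summing over the fixed list of excluded minors gives a filter $\mathcal M$ of length $\mathrm{poly}(k)$. The number $\mathsf{Hom}(C,\mathcal M)$ is a nonnegative integer, and it is positive exactly when $C\notin\mathcal F$.

By (3), the parameter $\Gamma''(G)=\Gamma'(\mathcal M\times G)$ has basis $\mathcal C_\Psi(\Gamma)$. Its coefficients are integers with $\mathrm{poly}(k,L)$ bits, and evaluating it on a loopless graph needs only loopless queries. Apply the algorithm of Section A.4 to $\Gamma''$. The total failure probability is less than $1/3$. ∎

## B Regarding Unweighted Queries

Vertex weights can always be simulated.

**Lemma B.1.** *For a loopless binary graph $X$ with rational vertex weights, $\Gamma(X)$ can be computed with simple queries in time polynomial in $k$, $L$ and the encoding length of $X$.*

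*Proof.* Let $q$ be the product of the denominators of the weights. Then $q^k\Gamma(X)$ is an integer of absolute value at most $2^B$, for a known and polynomially bounded $B$.

For a prime $p\nmid q$, replace each vertex $a$ by $w_p(a)$ non-adjacent copies, where $w_p(a)\in[p]$ is congruent to $w(a)$ modulo $p$. Join two copies when their originals are adjacent. The resulting ordinary graph $X_p$ satisfies $q^k\Gamma(X_p)\equiv q^k\Gamma(X)\pmod p$. The first $B+2$ primes that do not divide $q$ are polynomially bounded, and Chinese remaindering recovers $q^k\Gamma(X)$. ∎

It remains to find binary test graphs. Let $U_d$ have the vertices $(i,S)$ with $i\in[k]$, $S\subseteq[i-1]$ and $|S|\le d$. Join $(i,S)$ to $(i',S')$ if $i\in S'$ or $i'\in S$. This is the construction of Kannan et al. (1992), and it has at most $k^{d+1}$ vertices. Every $d$-degenerate graph on at most $k$ vertices is an induced subgraph of $U_d$: order its vertices so that each has at most $d$ earlier neighbours, and record those neighbours.

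**Lemma B.2.** *Let $R$ be the disjoint union of $U_d$ and its complement, with independent uniform vertex weights from a set of at least $k/\delta$ integers. Let $\Delta\neq0$ be a motif parameter. Then $\Pr[\Delta(R)=0]\le\delta$ in each of the following cases:*

*(i) all graphs in $\mathsf{Supp}(\Delta)$ are $d$-degenerate;*

*(ii) $|\mathsf{Supp}(\Delta)|\le s$ and $d\ge2\log k+\sqrt{2\log s}$.*

*Proof.* Let $\beta$ denote the coefficients of $\Delta$. Fix $j$ such that some basis graph has $j$ vertices. A *placement* is a pair $(F,\pi)$ of a $j$-vertex basis graph and a bijection $\pi:V(F)\to[j]$. For a graph $Y$ on $[j]$, let $g(Y)$ be the sum of $\beta(F)$ over the placements with $\pi(E(F))\subseteq E(Y)$.

If a vertex set $V'$ induces a copy of $Y$ in $R$, then $g(Y)$ is the coefficient of $\prod_{a\in V'}w(a)$ in $\Delta(R)$. This polynomial in the vertex weights has degree at most $k$. By Schwartz–Zippel, it suffices to find $Y$ with $g(Y)\ne0$ such that $Y$ or its complement is $d$-degenerate.

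A $j$-vertex basis graph $Y$ with the fewest edges has $g(Y)=\beta(Y)\,|\mathrm{Aut}(Y)|\ne0$. This proves (i).

For (ii), we adapt a counting argument from edge reconstruction (Müller, 1977; Nash-Williams, 1978). Among the graphs $Y$ with $g(Y)\ne0$, choose one with the most edges, and let $D$ be its complement. For $E\subseteq E(D)$, let $a(E)$ be the sum of $\beta(F)$ over the placements with $\pi(E(F))\cap E(D)=E$. Then $\sum_{E'\subseteq E}a(E')=g(Y\cup E)$, which is zero for $E\neq\emptyset$. Möbius inversion gives $a(E)=(-1)^{|E|}g(Y)\ne0$. Thus every subset of $E(D)$ arises from some placement.

Let $V'\subseteq[j]$ have $r\ge1$ elements. The edges of a placement inside $V'$ are determined by $F$ and by the restriction of $\pi^{-1}$ to $V'$. Hence $2^{|E(D[V'])|}\le sk^r$. The average degree of $D[V']$ is therefore at most
$$\min\Bigl\{r,\ 2\log k+\frac{2\log s}{r}\Bigr\}\le2\log k+\sqrt{2\log s}.$$
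So $D$ is $d$-degenerate. ∎

*Proof of Theorem 4.3.* Apart from test graphs, all graphs constructed in Appendix A are binary. Replace the test graphs by those of Lemma B.2. Every query to $\Gamma$ is then loopless and binary, so Lemma B.1 answers it. The overhead is polynomial in $|V(R)|$.

Test graphs are used only for the parameters in (7) and for the parameters $\Delta_C$. The basis of each such parameter consists of subgraphs of basis graphs of $\Gamma$, and has at most $k\,|\mathsf{Supp}(\Gamma)|$ members. Part (a) thus follows from Lemma B.2(i).

For (b), apply Lemma B.2(ii) with $d=\lceil2\log k+\sqrt{2\log(sk)}\rceil$. Since $\log k\cdot\sqrt{2\log(sk)}\le\tfrac12\log^2k+\log(sk)$, we have $|V(R)|\le s\,k^{O(\log k)}$.

For (c), omit $R$ altogether, so that (7) becomes $\sum_F\beta(F)\,o(F)$. All graphs with $o(F)>0$ have the same number of vertices, because this number is encoded in $\mathrm{opt}(\mathcal L)$. Their coefficients have the same sign, so the sum is nonzero. Every $\Gamma_r$ inherits the sign condition, and no randomness remains. ∎

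*Proof of Proposition 4.4.* Consider an algorithm with running time $T$, and fix its random bits. When all answers are zero, its queries have at most $T$ vertices in total. At most $T^k$ graphs on $[k]$ are therefore isomorphic to an induced subgraph of a query.

Choose $F$ uniformly among the graphs on $[k]$, and let $\Gamma=k!\cdot\mathsf{IndSub}(F,\cdot)$. This parameter is nonzero and has integer coefficients with $\mathrm{poly}(k)$ bits. The run on $\Gamma$ differs from the run on $0$ with probability at most $T^k2^{-k(k-1)/2}$. Averaged over the random bits, this probability must be at least $1/3$. Hence $T\ge2^{(k-1)/2}/3$. ∎

## C More on Node-Level Targets and Node Labels

*Proof of Corollary 4.5.* We mark anchors and labels by long cycles. For a weighted graph $G$, let $c_j(G,v)$ be the weighted count of maps from the $j$-cycle that send one fixed vertex to $v$, omitting the weight factor of that vertex. It is computable by matrix multiplication.

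For a node-level parameter, let $\tilde F$ be obtained by attaching a $(k+2)$-cycle at the anchor of $F$. Then
$$\sum_{v\in V(G)}c_{k+2}(G,v)\,\Gamma(G,v)=\sum_F\alpha(F)\,\mathsf{Hom}(\tilde F,G).$$

For an $h$-labelled parameter, let $\tilde F$ be obtained by attaching a $(k+1+j)$-cycle at each vertex with label $j$. Given $G$, let $G^*$ have the vertices $(v,j)\in V(G)\times[h]$. The vertex $(v,j)$ has label $j$ and weight $w(v)\,c_{k+1+j}(G,v)$, and edge weights are inherited from the first coordinate. Then
$$\Gamma(G^*)=\sum_F\alpha(F)\,\mathsf{Hom}(\tilde F,G).$$

In both cases, we can thus answer weighted queries to an ordinary motif parameter whose patterns have polynomially many vertices. The attached cycles are the only cycles of $\tilde F$ with more than $k$ vertices. Contracting each of them to a vertex recovers $F$ with its anchor or labels. So $F\mapsto\tilde F$ is injective on isomorphism types. It can be inverted in polynomial time, since the attached cycles are blocks of $\tilde F$. Theorem 4.1(a) now applies. ∎
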